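# All-Pairs Shortest Paths in the Congested Clique with Stretch $1+\epsilon$ and Additive Error $O(W/\epsilon)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic Congested Clique algorithms that approximate all distances in an undirected graph with stretch below 2 and an additive term that does not grow with $n$.

- For polynomially bounded non-negative integer weights, $O(\log^2 n/\epsilon)$ rounds suffice to estimate every distance $d$ by at most $(1+\epsilon)d+2\sqrt{dW}+W$, where $W$ is the heaviest edge weight on a shortest path. This yields a $(1+\epsilon,O(W/\epsilon))$-approximation. Censor-Hillel, Dory, Korhonen and Leitersdorf obtained $(2+\epsilon,(1+\epsilon)W)$ in the same time.
- For unweighted graphs and fixed $\epsilon$, we compute a $(1+\epsilon,\,1/\epsilon+2)$-approximation in $\mathrm{poly}(\log\log n)$ rounds. The previous additive term, due to Dory and Parter, was $O(\log\log n/\epsilon)^{\log\log n}$.
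- For unweighted graphs, we compute a $(3/2,1)$-approximation in $O(\log^2 n)$ rounds. Lowering either constant would give a polylogarithmic algorithm for Boolean matrix multiplication.

No emulator of size $n^{1+o(1)}$ can provide such guarantees for fixed $\epsilon$. Our algorithms instead apply output-sensitive sparse matrix multiplication to chains of nearest-neighbour sets of doubly exponentially growing sizes.

## 1 Introduction

In the Congested Clique model, each of $n$ nodes may send a separate message of $O(\log n)$ bits to every other node in each round. The input is a graph on the same nodes, and each node starts out knowing its incident edges. In the all-pairs shortest paths problem (APSP), each node has to learn its distance to all the others.

We study how accurately this can be done in polylogarithmic time. An *$(\alpha,\beta W)$-approximation* consists of estimates $\delta$ with
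$$d(u,v)\le \delta(u,v)\le \alpha\, d(u,v)+\beta\, W(u,v),$$
where $W(u,v)$ is the weight of the heaviest edge on a shortest $u$–$v$ path. For unweighted graphs we simply write $(\alpha,\beta)$.

### 1.1 Distance approximation in the congested clique

Censor-Hillel, Dory, Korhonen and Leitersdorf [6] gave the first constant-factor approximations in sub-polynomial time. In $O(\log^2n/\epsilon)$ rounds, they obtain stretch $2+\epsilon$ for unweighted graphs and a $(2+\epsilon,(1+\epsilon)W)$-approximation for weighted graphs. The factor 2 is explained by a reduction from Boolean matrix multiplication [10, 16], for which the best known round complexity is polynomial [7].

That reduction, however, only requires the algorithm to tell distance 2 from distance 4. It applies when $2\alpha+\beta<4$. Once an additive term is present, as in the weighted result of [6], the reduction no longer explains why the multiplicative factor should be 2.

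**Question 1.** *Can the factor 2 in the $(2+\epsilon,(1+\epsilon)W)$-approximation be lowered, in sub-polynomial time, by paying a larger constant multiple of $W$?*

If the additive term may grow with $n$, the factor can be lowered. For unweighted graphs, Dory and Parter [11] compute a $(1+\epsilon,\beta)$-approximation with $\beta=O(\log\log n/\epsilon)^{\log\log n}$ in $\mathrm{poly}(\log\log n)$ rounds. They build an emulator of nearly linear size and send it to every node.

This method cannot make $\beta$ constant, by the standard girth argument. Take a graph with girth greater than $\alpha+\beta+1$ and $n^{1+\Omega(1/(\alpha+\beta))}$ edges. Each of its subgraphs is determined by any $(\alpha,\beta)$-approximation of its distances. So a summary from which all estimates can be read needs $n^{1+\Omega(1/(\alpha+\beta))}$ bits, and one node needs polynomially many rounds to receive it.

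### 1.2 Our contributions

**Weighted graphs.** We answer Question 1 positively. The factor can be lowered to $1+\epsilon$ within the running time of [6].

**Theorem 2.** *Let $0<\epsilon<1$. For undirected graphs with polynomially bounded non-negative integer weights, there is a deterministic $O(\log^2n/\epsilon)$-round algorithm that computes estimates $\delta(u,v)\ge d(u,v)$ with the following property. For every connected pair, with $d=d(u,v)$ and $W=W(u,v)$, and for every integer $m\ge1$,*
$$\delta(u,v)\le(1+\epsilon)d+\frac{d-W}{m}+(m+1)W. \tag{1}$$
*Moreover,*
$$\delta(u,v)\le(1+\epsilon)d+\min\bigl\{2\sqrt{dW}+W,\ 2W\log\log n\bigr\}. \tag{2}$$

The case $m=1$ recovers the weighted guarantee of [6]. Taking $m=\lceil1/\epsilon\rceil$ and rescaling $\epsilon$ gives a $(1+\epsilon,O(W/\epsilon))$-approximation. To our knowledge, no published sub-polynomial algorithm achieves constants $\alpha<2$ and $\beta$, even for unweighted graphs.

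**Unweighted graphs.** Here we can keep the $\mathrm{poly}(\log\log n)$ running time of [11] and replace its additive term by a constant.

**Theorem 3.** *For every fixed $0<\epsilon<1$, a $(1+\epsilon,\,1/\epsilon+2)$-approximation of unweighted undirected APSP can be computed deterministically in $\mathrm{poly}(\log\log n)$ rounds.*

A closer analysis of short paths strengthens the unweighted $(2+\epsilon)$-approximation of [6].

**Theorem 4.** *A $(3/2,1)$-approximation of unweighted undirected APSP can be computed deterministically in $O(\log^2n)$ rounds. Pairs at distance at most 5 receive additive error at most 2.*

The pair $(3/2,1)$ lies on the line $2\alpha+\beta=4$. Hence neither constant can be lowered in sub-polynomial time without a sub-polynomial algorithm for Boolean matrix multiplication. The same holds for the error 2 at each distance from 2 to 5.

**Multi-source shortest paths.** With fewer sources, the additive term does not depend on $\epsilon$.

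**Theorem 5.** *Fix an integer $i\ge1$. In the setting of Theorem 2, a $(1+\epsilon,2iW)$-approximation of the distances from any $n^{1-2^{-i-2}}$ sources can be computed deterministically in $O(\log^2n/\epsilon)$ rounds. In particular, the additive term is $2W$ for $n^{7/8}$ sources.*

### 1.3 Our techniques

We ignore logarithmic factors in this overview.

**Two cheap products.** Let $A$ be a set of $n/K$ *pivots* that contains one of the $K$ nearest nodes of every node. With the sparse matrix multiplication of [6], each of the following takes $O(1)$ rounds.

- One Bellman–Ford step from all of $A$, in a graph with $nK^2$ edges. This depends on the sparsity of the output.
- Letting every node $v$ name $K$ pivots and find, for every target $u$, the best route to $u$ through one of them.

**Levels.** Put $K_j\approx n^{2^{-j-1}}$, so that $K_{j-1}\approx K_j^2$, and let $A_j$ be the corresponding pivot sets. We combine the first operation with the hierarchy of Dor, Halperin and Zwick [10]. This gives distances from $A_j$ with additive error $O(jW)$. It takes $\log\log n$ levels to reach $A_j=V$, so the resulting error for all pairs still depends on $n$.

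**Entering the hierarchy near the top.** For constant error, a node $v$ has to use a pivot from one of the first $m=O(1)$ levels. Its own pivot may be far away and in the wrong direction. The second operation, however, lets $v$ try $K_j$ pivots of level $j$.

Consider a walk along the shortest path from $v$ to $u$. It first advances as far as it can within the $K_m$ nearest nodes of $v$. It then advances within the $K_{m-1}$ nearest nodes of its new position, and so on. The node $v$ does not know the path. But before the step of level $j$, the walk has only
$$K_mK_{m-1}\cdots K_{j+1}\lesssim K_j$$
possible positions, over all targets $u$. So $v$ can try the level-$j$ pivots of all of them.

If the walks from the two ends meet, we obtain the exact distance. Otherwise one of their $2m$ steps has length at most $d/(2m)$, and a short step certifies that a pivot is nearby. The detour to this pivot costs $d/m+O(W)$, and the hierarchy adds $O(mW)$. The argument works because the sequence $K_{j-1}=K_j^2$ grows slowly enough for the first operation and fast enough for the second.

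### 1.4 Additional related work

**Congested clique.** Bui et al. [5] compute a large constant-factor approximation of weighted APSP in $O(\log\log\log n)$ rounds, and Cho et al. [8] make it deterministic. These algorithms are faster than ours and less accurate. Elkin and Neiman [13] obtain stretch $1+\epsilon$ from about $n^{(1+\alpha_0)/2}$ sources, where $\alpha_0$ is the dual exponent of matrix multiplication. The recently claimed value $\alpha_0=1/2$ (see the account in [20]) gives about $n^{3/4}$ sources.

**Additive approximations.** Detours through a hitting set go back to Aingworth et al. [4]. Our Lemma 11 adapts the induction of [10], which Cohen and Zwick [9] extended to weighted graphs. We run it on the nearest-neighbour shortcut graphs of [17]. Doubly exponential pivot hierarchies appear in the emulators of Thorup and Zwick [19]. They also appear in recent sequential $\widetilde O(n^2)$-time algorithms that give stretch 2 to all sufficiently distant pairs [14, 15]. Near-additive error in terms of $W$ is studied in [12], and lower bounds for emulators in [1].

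**Distance oracles.** Expanding balls repeatedly from both endpoints, and charging the detour to the shortest step, is the idea behind the oracles of stretch below 2 of Agarwal and Godfrey [3] and Agarwal [2]. They use balls of one size and spend polynomial time on each query. Our walk uses growing sizes, and a different pivot level at each step, which lets us serve all $n^2$ pairs at once.

### 1.5 Preliminaries

**Notation.** Graphs are undirected and have non-negative integer weights bounded by a polynomial in $n$. The ball $B(x,\rho)$ consists of the nodes at finite distance at most $\rho$ from $x$. We write $P[x,y]$ for the subpath of $P$ between $x$ and $y$. If a pair has several shortest paths, our bounds hold for each of them. Logarithms are to base 2. We assume that $n$ exceeds a suitable constant and that $\epsilon\ge1/n$, since otherwise every node can learn the graph within the claimed time.

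**Matrices.** All matrices are indexed by $V\times V$, and node $x$ stores row $x$. Transposition takes $O(1)$ rounds. The distance product is $(S\star T)[x,y]=\min_z\,(S[x,z]+T[z,y])$. The *density* of a matrix is its number of finite entries divided by $n$.

A matrix $M$ is *sound* if $M[x,y]\ge d(x,y)$ for all $x,y$. Products, transposes and entrywise minima of sound matrices are sound.

**Known tools.** All of the following are deterministic. Theorem numbers refer to the arXiv versions.

**Lemma 6** ([6, Theorem 8]). *Suppose that $S$ and $T$ have $O(\log n)$-bit entries, and that all nodes know upper bounds $\rho_S,\rho_T,\rho_P\ge1$ on the densities of $S$, $T$ and $S\star T$. Then $S\star T$ can be computed in $O\bigl((\rho_S\rho_T\rho_P/n^2)^{1/3}+1\bigr)$ rounds.*

**Lemma 7** ([6, Theorem 18], [11, Theorem 10]). *Let $K\le n^{2/3}$. Every node $x$ can learn its $\min\{K,|B(x,t)|\}$ nearest nodes and their exact distances. This takes $O(\log^2n)$ rounds for $t=\infty$, and $O(\log^2t)$ rounds for finite $t\ge2$ in unweighted graphs.*

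**Lemma 8** ([18], as stated in [11, Lemma 9]). *Suppose that some of the nodes each hold a subset of $V$ of size at least $K$. A set of size $O(n\log n/K)$ that meets all these subsets can be computed in $O((\log\log n)^3)$ rounds.*

**Lemma 9.**

*(a)* ([6, Theorem 3]) *Distances from $O(\sqrt n\log n)$ sources can be approximated within a factor $1+\eta$ in $O(\log^2n/\eta)$ rounds.*

*(b)* ([11, Theorems 3 and 5, and Section 5]) *For unweighted graphs and fixed $\eta$, two tasks take $\mathrm{poly}(\log\log n)$ rounds: a $(1+\eta)$-approximation of the distances from $O(\sqrt n)$ sources, and a $(1+\eta,\beta)$-approximation of APSP with $\beta=O(\log\log n/\eta)^{\log\log n}$.*

## 2 Distance tools

### 2.1 Levels

The parameters are integers $k,h\ge1$, integers $K_0\ge K_1\ge\dots\ge K_k\ge1$, and a radius $t$. We have $t=\infty$ everywhere except in the proof of Theorem 3.

Each node $x$ lists its $\min\{K_0,|B(x,t)|\}$ nearest nodes in order of distance, starting with itself. Let $N_j(x)$ consist of the first $K_j$ nodes of the list, or of the whole list if it is shorter. Thus
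$$x\in N_k(x)\subseteq\dots\subseteq N_0(x).$$

For $0\le j\le k$, let $A_j$ be any set of size $O(n\log n/K_j)$ that meets every $N_j(x)$ of size $K_j$. If $|N_j(x)|=K_j$, then $x$ chooses a *pivot* $p_j(x)\in N_j(x)\cap A_j$ and sets $r_j(x)=d(x,p_j(x))$. Otherwise it has no pivot at level $j$, and $r_j(x)=\infty$. A set $N_j(x)$ that omits a node of $B(x,t)$ has size $K_j$, and so
$$y\in B(x,t)\setminus N_j(x)\quad\Longrightarrow\quad r_j(x)\le d(x,y). \tag{3}$$

Let $L_j[x,y]=d(x,y)$ for $y\in N_j(x)$, and let all other entries of $L_j$ be $\infty$. Let $H_j=\min(L_j,L_j^{\mathsf T})$, which we also view as a weighted graph. Both matrices are sound and have zero diagonal. The density of $H_j$ is at most $2K_j$.

**A fixed path.** For the analysis, fix distinct connected nodes $u,v$ with $d=d(u,v)\le t$. Fix a simple shortest path $P$ between them, and let $W$ be its heaviest edge weight. Put
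$$\Delta=\max\{W,\ d/h\}.$$
Note that $\Delta\le d\le t$.

Call a node $x$ *$j$-dense* if $|B(x,\Delta)|>K_j$. If $x$ is $j$-dense, then $r_j(x)\le\Delta$ by (3). If it is not, then $B(x,\Delta)\subseteq N_j(x)$. The algorithm does not use $\Delta$ and does not need to know which nodes are dense.

### 2.2 Distances from the pivots

Parts of $P$ without dense nodes can be crossed in few hops.

**Lemma 10.** *Let $x,y\in P$, and suppose that no node of $P[x,y]$ other than $x$ is $j$-dense. Then $H_j$ contains an $x$–$y$ path of length $d(x,y)$ with at most $2h-1$ edges.*

*Proof.* Let $z_0=y$. While $z_i\ne x$, let $z_{i+1}$ be the node of $P[z_i,x]\cap B(z_i,\Delta)$ that is furthest along $P$ towards $x$. Every edge of $P$ has weight at most $\Delta$, so $z_{i+1}\neq z_i$. Since $z_i$ is not $j$-dense, we have $z_{i+1}\in N_j(z_i)$. The sequence is therefore a path in $H_j$ of length $d(x,y)$.

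By the choice of $z_{i+1}$, we have $d(z_i,z_{i+2})>\Delta$ whenever $z_{i+2}$ exists. A sequence with at least $2h$ steps would have length greater than $h\Delta\ge d$, which is impossible. ∎

We define matrices $D_1,\dots,D_k$ in this order. Let $I_j$ have the entries

- $I_j[a,a]=0$ for $a\in A_j$;
- $I_j[a,b]=D_{j-1}[b,a]$ for $a\in A_j$ and $b\in A_{j-1}\setminus\{a\}$, if $j\ge2$;
- $\infty$ everywhere else.

Then set
$$D_j=I_j\star\underbrace{H_{j-1}\star\dots\star H_{j-1}}_{2h+1\text{ factors}}. \tag{4}$$
Each $D_j$ is sound, and its finite entries lie in the rows of $A_j$.

**Lemma 11.** *Suppose that $P$ has no $0$-dense node. Let $1\le j\le k$ and $x,y\in P$. For every $a\in A_j\cap N_{j-1}(x)$ and every $y'\in N_{j-1}(y)$,*
$$D_j[a,y']\le d(a,x)+d(x,y)+d(y,y')+2(j-1)\Delta .$$

*Proof.* We use induction on $j$.

**Case 1:** $P[x,y]$ has no $(j-1)$-dense node. This is always so for $j=1$. Extend the path of Lemma 10 by the edges $\{a,x\}$ and $\{y,y'\}$ of $H_{j-1}$. The result has at most $2h+1$ edges and length $d(a,x)+d(x,y)+d(y,y')$. Since $I_j[a,a]=0$, the bound follows.

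**Case 2:** $P[x,y]$ has a $(j-1)$-dense node, so $j\ge2$. Let $z$ be the last such node on the way from $x$ to $y$, and let $b=p_{j-1}(z)$. Then $d(b,z)\le\Delta$.

We have $b\in A_{j-1}\cap N_{j-2}(z)$ and $a\in N_{j-2}(x)$. The induction hypothesis, applied from $z$ back to $x$, gives
$$I_j[a,b]\le D_{j-1}[b,a]\le\Delta+d(z,x)+d(x,a)+2(j-2)\Delta .$$
Lemma 10 applies to $P[z,y]$. Adding the edges $\{b,z\}$ and $\{y,y'\}$ gives a $b$–$y'$ walk in $H_{j-1}$ with at most $2h+1$ edges and length at most $\Delta+d(z,y)+d(y,y')$.

By (4), $D_j[a,y']$ is at most the sum of these two bounds. Since $d(x,z)+d(z,y)=d(x,y)$, this sum is the claimed value. ∎

### 2.3 Chains of nearest sets

Let $R_k$ be the matrix with zeros on the diagonal and $\infty$ elsewhere, and define
$$R_{j-1}=R_j\star L_j\qquad(j=k,k-1,\dots,1). \tag{5}$$
Each $R_j$ is sound. Each of its rows has at most
$$M_j=K_{j+1}K_{j+2}\cdots K_k$$
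finite entries, where $M_k=1$.

These matrices follow a walk along $P$. Put $v_k=v$. Given $v_j$, let $v_{j-1}$ be the furthest node of $P$ towards $u$ such that $P[v_j,v_{j-1}]\subseteq N_j(v_j)$. Define $u_k,\dots,u_0$ in the same way, starting at $u$ and moving towards $v$.

**Lemma 12.**

*(a) For $0\le j\le k$ and $x\in P[v,v_j]$, we have $R_j[v,x]=d(v,x)$. The same holds with $u$ in place of $v$.*

*(b) If $P[u,u_0]$ and $P[v,v_0]$ are disjoint, then for every $1\le m\le k$,*
$$\sum_{j=1}^m\bigl(r_j(u_j)+r_j(v_j)\bigr)\le d+(2m-1)W .$$

*Proof.* (a) The claim holds for $j=k$. Assume it for some $j\ge1$. For $x\in P[v,v_j]$ we have $R_{j-1}[v,x]\le R_j[v,x]=d(v,x)$. For $x\in P[v_j,v_{j-1}]$ we have
$$R_{j-1}[v,x]\le R_j[v,v_j]+L_j[v_j,x]=d(v,x).$$
Soundness gives equality in both cases.

(b) By disjointness, each $v_{j-1}$ has a successor $y$ on $P$ in the direction of $u$. The choice of $v_{j-1}$ implies $y\notin N_j(v_j)$. So by (3),
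$$r_j(v_j)\le d(v_j,v_{j-1})+w(v_{j-1},y).$$
The same holds for the walk from $u$. Add up these $2m$ inequalities. The distance terms sum to at most $d(v,v_0)+d(u,u_0)$. One of the $2m$ edges, the one following $v_0$, lies on $P[v_0,u_0]$, so together with the distance terms it contributes at most $d$. Each of the other edges weighs at most $W$. ∎

## 3 All-pairs shortest paths

### 3.1 Algorithm description

The algorithm uses the parameters of Section 2.1 and an accuracy parameter $\eta$.

> **Preparation.**
>
> 1. Compute the sets $N_j(x)$ and $A_j$ by Lemmas 7 and 8. For each $j$, every node $x$ announces whether it is in $A_j$, together with $p_j(x)$ and $r_j(x)$.
>
> **First phase:** paths with a $0$-dense node.
>
> 2. Compute $(1+\eta)$-approximate distances from $A_0$. Store them in the rows $A_0$ of a matrix $D_0$ whose other entries are $\infty$. Compute $X=D_0^{\mathsf T}\star D_0$.
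>
> **Second phase:** all other paths.
>
> 3. Compute $D_1,\dots,D_k$ by (4), multiplying from left to right.
> 4. Compute $R_k,\dots,R_0$ by (5), and then $Y=R_0\star R_0^{\mathsf T}$.
> 5. For $1\le j\le k$, each node $v$ forms the row
> $$T_j[v,a]=\min\{R_j[v,x]+r_j(x): p_j(x)=a\}.$$
> Compute $Z_j=T_j\star D_j$.
>
> **Output** the entrywise minimum $\delta$ of $X,Y,Z_1,\dots,Z_k$ and their transposes.

An empty minimum is $\infty$. All these matrices are sound, so $\delta$ never underestimates a distance. Its diagonal is zero because of $Y$.

### 3.2 Complexity

Define
$$\Lambda=\max\Bigl\{1,\ \frac{M_0^2}{n},\ \max_{1\le j\le k}\frac{K_{j-1}|A_j|^2}{n^2},\ \max_{1\le j\le k}\frac{M_j|A_j|}{n}\Bigr\}.$$

**Lemma 13.** *If $kh$ is at most polynomial in $n$, the second phase takes $O(kh\Lambda^{1/3})$ rounds.*

*Proof.* Every finite entry is a sum of $O(kh)$ distances, so it has $O(\log n)$ bits. The matrix $I_j$ is obtained by transposing $D_{j-1}$, and $T_j$ is formed locally. For the products we apply Lemma 6 with the following density bounds. A product with an empty set $A_j$ is skipped.

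| Product | Left factor | Right factor | Output |
|---|---|---|---|
| one step of (4) | $\lvert A_j\rvert$ | $2K_{j-1}$ | $\lvert A_j\rvert$ |
| $R_j\star L_j$ | $M_j$ | $K_j$ | $n$ |
| $R_0\star R_0^{\mathsf T}$ | $M_0$ | $M_0$ | $n$ |
| $T_j\star D_j$ | $M_j$ | $\lvert A_j\rvert$ | $n$ |

The first row uses the fact that every partial product in (4) is finite only in the rows of $A_j$. The last row uses the fact that each finite entry of $R_j$ creates at most one finite entry of $T_j$.

Since $M_jK_j\le M_0$, the three bounds in every row multiply to at most $2\Lambda n^2$. Each of the $O(kh)$ products therefore takes $O(\Lambda^{1/3})$ rounds. ∎

By Lemma 6, the product in the first phase takes $O((|A_0|^2/n)^{1/3}+1)$ rounds.

### 3.3 Correctness

**Lemma 14.**

*(a) If $P$ has a $0$-dense node, then $X[u,v]\le(1+\eta)(d+2\Delta)$.*

*(b) Otherwise, for every $1\le j\le k$ and every $x\in P[u,u_j]\cup P[v,v_j]$, the second phase ensures that*
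$$\delta(u,v)\le d+2r_j(x)+2(j-1)\Delta .$$

*Proof.* (a) If $x\in P$ is $0$-dense, then $a=p_0(x)$ satisfies $d(u,a)+d(a,v)\le d+2\Delta$. The matrix $D_0$ approximates both distances within a factor $1+\eta$.

(b) By symmetry, assume $x\in P[v,v_j]$. We may also assume that $r_j(x)$ is finite. Let $a=p_j(x)$. Lemma 12(a) gives
$$T_j[v,a]\le d(v,x)+r_j(x).$$
Since $a\in A_j\cap N_{j-1}(x)$, Lemma 11 with $y=y'=u$ gives
$$D_j[a,u]\le r_j(x)+d(x,u)+2(j-1)\Delta.$$
The entry $Z_j[v,u]$ is at most the sum of the two. ∎

**Lemma 15.** *Let $\eta=\epsilon/6$ and $h=\lceil4k/\epsilon\rceil$. Then (1) holds for every $1\le m\le k$. If $P$ has a $0$-dense node, then in fact $\delta(u,v)\le(1+\epsilon)d+2W$.*

*Proof.* We have $\Delta\le d$ and
$$\Delta\le W+\frac{\epsilon d}{4k}. \tag{6}$$

**Case 1:** $P$ has a $0$-dense node. By Lemma 14(a) and (6),
$$\delta(u,v)\le d+2\Delta+3\eta d\le(1+\epsilon)d+2W .$$
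This implies (1).

**Case 2:** $P[u,u_0]$ and $P[v,v_0]$ share a node $x$. By Lemma 12(a), $Y[u,v]\le R_0[u,x]+R_0[v,x]=d$.

**Case 3:** Neither of the above holds. Apply Lemma 14(b) to $u_j$ and to $v_j$ for $j=1,\dots,m$, and average the $2m$ inequalities. By Lemma 12(b),
$$\delta(u,v)-d\le\frac1m\sum_{j=1}^m\bigl(r_j(u_j)+r_j(v_j)\bigr)+(m-1)\Delta\le\frac{d-W}{m}+2W+(m-1)\Delta .$$
Now (6) gives (1). ∎

### 3.4 Conclusion

*Proof of Theorem 2.* Let $\kappa_j=n^{2^{-j-1}}$ and $k=\lceil\log\log n\rceil$. Set
$$K_j=\lceil\kappa_j\rceil\quad(0\le j<k),\qquad K_k=1,\qquad t=\infty,$$
and choose $\eta$ and $h$ as in Lemma 15.

*Running time.* The preparation takes $O(\log^2n)$ rounds. Since $|A_0|=O(\sqrt n\log n)$, the first phase takes $O(\log^2n/\epsilon)$ rounds by Lemma 9(a).

We have $\kappa_{j-1}=\kappa_j^2$ and $K_{k-1}\le2$, so $K_{j-1}\le2K_j^2$ for all $j$. Also $\prod_{i>j}\kappa_i\le\kappa_j$, so $M_j\le2^kK_j=O(K_j\log n)$. Hence $\Lambda=O(\log^2n)$. By Lemma 13, the second phase takes $O((\log\log n)^2\log^{2/3}n/\epsilon)$ rounds.

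*The bound $2W\log\log n$.* Since $K_k=1$, we have $r_k(v)=0$. If $P$ has no $0$-dense node, apply Lemma 14(b) with $j=k$ and $x=v$, followed by (6). Otherwise apply Lemma 15. As $k\ge2$, both cases give
$$\delta(u,v)\le(1+\epsilon)d+2(k-1)W. \tag{7}$$
Here $k-1\le\log\log n$.

*The bound (1).* If $W=0$, then (7) implies all the claims. So let $W>0$, and put
$$q=\frac{d-W}{W},\qquad f(m)=\frac qm+m+1.$$
Inequality (1) says that $\delta(u,v)\le(1+\epsilon)d+f(m)W$. Lemma 15 proves it for $m\le k$, so let $m>k$. If $q\le k(k+1)$, then $f$ is non-decreasing on the integers from $k$ onwards, and the bound for $k$ implies the bound for $m$. Otherwise $f(m)\ge2\sqrt q\ge2k$, and (7) applies.

*The bound $2\sqrt{dW}+W$.* Choose $m\ge1$ with $m(m-1)\le q\le m(m+1)$. Then $|m-q/m|\le1$, so
$$(m+q/m)^2=4q+(m-q/m)^2\le4(q+1)=4d/W .$$
Thus $f(m)W\le2\sqrt{dW}+W$, which completes the proof of (2). ∎

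## 4 Unweighted graphs

### 4.1 Constant additive error in $\mathrm{poly}(\log\log n)$ rounds

For fixed $\epsilon$, a constant number of levels is enough. This leaves room to remove the logarithmic factors from $\Lambda$.

*Proof of Theorem 3.* Compute a $(1+\epsilon/2,\beta)$-approximation by Lemma 9(b), and put $t=\lceil2\beta/\epsilon\rceil$. This gives stretch $1+\epsilon$ to every pair at distance greater than $t$. Note that $\log t=\mathrm{poly}(\log\log n)$.

For the remaining pairs, let $k=\lfloor1/\epsilon\rfloor+1$ and $\epsilon'=\epsilon-1/k>0$. Run the algorithm of Section 3 with radius $t$ and
$$\eta=\epsilon'/6,\qquad h=\lceil4k/\epsilon'\rceil,\qquad K_j=\lceil\kappa_j\log^2n\rceil\quad(0\le j\le k).$$
Output the smaller of the two estimates. For $d\le t$, Lemma 15 with $m=k$ gives
$$\delta(u,v)\le(1+\epsilon')d+d/k+k+1\le(1+\epsilon)d+1/\epsilon+2 .$$

The preparation takes $\mathrm{poly}(\log\log n)$ rounds by Lemmas 7 and 8. We have $|A_j|=O(n/(\kappa_j\log n))$. In particular $|A_0|=O(\sqrt n)$, so the first phase takes $\mathrm{poly}(\log\log n)$ rounds by Lemma 9(b).

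For the second phase, $K_{j-1}|A_j|^2=O(n^2)$. Since $k$ is constant, $\kappa_k$ is a fixed positive power of $n$, and
$$M_j\le(2\log^2n)^k\,\frac{\kappa_j}{\kappa_k}=O(\kappa_j).$$
Hence $\Lambda=O(1)$, and the second phase takes $O(1)$ rounds. ∎

### 4.2 A $(3/2,1)$-approximation

**High-level idea.** For short paths, we try every power of two as the value of $K_0$. In one of the runs, $K_0$ matches the largest degree on $P$. In that run the two walks need not meet. It is enough that one of them reaches a node of largest degree.

**Lemma 16.** *Fix an integer $c\ge1$. In unweighted graphs, $O(\log^2n)$ rounds suffice to compute deterministically sound estimates with additive error at most $2c$ for all pairs at distance at most $c^2+c+3$.*

*Proof.*

**Algorithm description.** Let $k=c+1$, $h=c^2+c+3$, $\eta=1/(h+3)$ and $t=\infty$. Let $\bar K$ be the power of two in $[\sqrt n,2\sqrt n)$. For each $K_0\in\{2,4,\dots,\bar K\}$, run the algorithm of Section 3 with
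$$K_j=\bigl\lceil K_0^{2^{-j}}\bigr\rceil\quad(1\le j\le c),\qquad K_{c+1}=K_c,$$
and with the following changes.

1. The first phase is performed only when $K_0=\bar K$.
2. Compute a set $A^*$ of size $O(n\log n/K_0)$ that meets every ball $B(x,1)$ with more than $K_0/2$ nodes. Add $A^*$ to $A_1$. Each such node $x$ announces some $p^*(x)\in B(x,1)\cap A^*$.
3. Let $D^*$ be $D_1$ restricted to the rows $A^*$, and let
$$T^*[v,a]=\min\{R_0[v,x]+1:p^*(x)=a\}.$$
Include $T^*\star D^*$ and its transpose in the output minimum.

Take the minimum over all runs and round down. The result is sound, because distances are integers.

**Complexity.** The nearest-node lists are computed once, for $\bar K$. This and the single first phase take $O(\log^2n)$ rounds.

In each run, $K_{j-1}\le K_j^2$ and $M_j\le2^{c+1}K_j$ for all $j$. The bound $|A_1|=O(n\log n/K_1)$ still holds after adding $A^*$. So $\Lambda=O(\log^2n)$. The extra product takes $O((M_0|A^*|/n)^{1/3}+1)=O(\log^{1/3}n)$ rounds. Including the hitting sets, the remaining work of each of the $O(\log n)$ runs takes $O(\log^{2/3}n)$ rounds.

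**Correctness.** Let $1\le d\le h$, so that $\Delta=1$. Let $z$ be a node of $P$ that maximizes $|B(z,1)|$. If $|B(z,1)|>\bar K$, then Lemma 14(a) gives an estimate of at most $(1+\eta)(d+2)<d+3$, which rounds down to at most $d+2$.

Otherwise, consider the run with $K_0/2<|B(z,1)|\le K_0$. In this run $P$ has no $0$-dense node. Suppose, for a contradiction, that its estimate exceeds $d+2c$. We bound the progress of the walk from $v$.

- Lemma 14(b) with $j=c$ and $x=v$ gives $r_c(v)>1$. By (3), $B(v,1)\subseteq N_c(v)=N_{c+1}(v)$. So the step of level $c+1$ advances by at least 1.
- For $1\le j\le c$, Lemma 14(b) gives $r_j(v_j)>c-j+1$. By (3), $B(v_j,c-j+1)\subseteq N_j(v_j)$. So the step of level $j$ advances by at least $c-j+1$, or ends at $u$.

Hence $P[v,v_0]$ contains every node of $P$ within distance $s=1+c(c+1)/2$ of $v$. The same argument applies to $u$. Since $d\le2s+1$, the node $z$ is within distance $s$ of one endpoint, say $v$.

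Let $a=p^*(z)$. Lemma 12(a) gives $T^*[v,a]\le d(v,z)+1$. As $z$ is not $0$-dense, we have $a\in A_1\cap N_0(z)$. Lemma 11 with $j=1$ then gives $D^*[a,u]\le1+d(z,u)$. The estimate is therefore at most $d+2\le d+2c$, a contradiction. ∎

*Proof of Theorem 4.* Distances 0 and 1 are known from the input. Apply Lemma 16 for $c=1,2,3,4$ and Theorem 2 for $\epsilon=1/12$, and keep the smallest estimate. The additive errors are bounded as follows.

| Distance $d$ | 2–5 | 6–9 | 10–15 | 16–23 | $\ge24$ |
|---|---|---|---|---|---|
| Error at most | 2 | 4 | 6 | 8 | $d/12+2\sqrt d+1$ |

Each entry is at most $d/2+1$. For the last one, this follows from $2\sqrt d\le5d/12$, which holds for $d\ge24$. ∎

**Tightness.** We recall the reduction of [10, 16]. Represent two Boolean $N\times N$ matrices as the two edge layers of a graph with three node layers. For a fixed $d\ge2$, attach a path of $d-2$ edges to each node of the first layer. The distance from the end of such a path to a node of the third layer is $d$ if the corresponding entry of the product is 1. Otherwise it is at least $d+2$, since the graph is bipartite.

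The graph has $O(N)$ nodes. So any algorithm with additive error below 2 at distance $d$ multiplies Boolean matrices with constant overhead. Taking $d=2$ covers every $(\alpha,\beta)$-approximation with $2\alpha+\beta<4$.

## 5 Other applications

### 5.1 Multi-source shortest paths

*Proof of Theorem 5.* Use the parameters of Section 3.4, and let $j=i+1$, which is less than $k$ for large $n$. There are at most $n/\kappa_j=O(n/K_j)$ sources. We can therefore add them to $A_j$ without changing the running time.

Let $u$ be a source. If $P$ has a $0$-dense node, Lemma 15 gives $\delta(u,v)\le(1+\epsilon)d+2W$. Otherwise apply Lemma 11 with $a=x=u$ and $y=y'=v$. Together with (6), it gives
$$D_j[u,v]\le d+2i\Delta\le(1+\epsilon)d+2iW .$$
We output the smaller of $\delta(u,v)$ and $D_j[u,v]$. ∎

### 5.2 Diameter, radius and eccentricities

Suppose that the graph is connected and has maximum edge weight $W_{\max}$. After running the algorithm of Theorem 2, each node announces its largest estimate. Let $Q$ be the diameter, the radius or any eccentricity. The right-hand side of (2) is monotone in $d$ and $W$, so every node obtains a value $Q'$ with
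$$Q\le Q'\le(1+\epsilon)Q+2\sqrt{QW_{\max}}+W_{\max}.$$
For fixed $\epsilon<1/2$, this is more accurate than the near-$3/2$ diameter approximation of [6] once $Q/W_{\max}$ exceeds a constant.

## 6 Discussion

The matrix multiplication barrier accounts for an additive error of 2. At stretch $1+\epsilon$, our additive error is $O(1/\epsilon)$, and we do not know whether it has to grow as $\epsilon$ decreases. The best possible outcome would be a $(1+\epsilon,2W)$-approximation in polylogarithmic time. Theorem 5 attains this for $n^{7/8}$ sources, and Theorem 4 for unweighted distances up to 5. Additive error 2 at distance 6 is the first case that our analysis does not cover.

A second question is the running time for weighted graphs. With the set sizes of Section 4.1 and fixed $\epsilon$, the second phase takes a constant number of rounds on weighted graphs as well. The remaining costs are the hitting sets, the $O(\sqrt n\log^2n)$ nearest nodes, and approximate distances from $O(\sqrt n)$ sources. Faster algorithms for these three tasks would directly speed up the $(1+\epsilon,O(W/\epsilon))$-approximation.
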